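# How Large Must a Model of Weak Supervision Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small, weakly valid confidence sets can be built greedily from the conditional law of the weak label. Over $K$ classes this law has exponentially many parameters, so in practice one fits the conditional means of a few of its statistics. We determine how many are necessary. Suppose that $k$ labels suffice for weak coverage, with a little slack, and that we may return $m$. The least dimension $d^\star$ over all choices of statistics satisfies
$$\log(Kd^\star)\asymp \log K+\sqrt{\frac{kK}{K+m^2}}\;\log\Big(\frac{K}{m^2}+\frac{m^2}{K}\Big).$$
In particular, for large $k$, sets of size $O(k)$ require $K^{\Theta(\sqrt k)}$ statistics, and so do sets of size $K^{0.49}$. The lower bound allows exact means, unlimited computation and conformal calibration. A greedy algorithm attains it.

## 1 Introduction

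Suppose that we want small confidence sets in a classification problem with $K$ classes. With fully labeled data the recipe is short: estimate the $K$ conditional class probabilities and calibrate a threshold on them [18]. Under weak supervision we observe only a set $W$ that contains the label, and Cauchois, Gupta, Ali and Duchi [4] propose to target *weak coverage*,
$$\mathbb P\big[\widehat C_n(X_{n+1})\cap W_{n+1}\neq\emptyset\big]\ge 1-\alpha. \tag{1}$$
Their Algorithm 1 calibrates any score to achieve (1). To make the sets small, their Algorithm 2 orders the labels greedily, using a model for the law of $W$ given $X=x$.

With the exact law, the greedy algorithm does well: $m$ steps attain a fraction $1-e^{-m/k}$ of the coverage of the best $k$ labels [15]. The difficulty lies in supplying the model. Dependence now matters, since two labels that always occur together cover no more than one of them. The experiment in [4] fits $K$ logistic regressions, one for each event $\{y\in W\}$. One could add pairwise interactions, or regress any other features of $W$ on $x$. Each such model reports the conditional mean of a statistic $T(W)\in\mathbb R^d$.

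We ask two questions: (i) how large must $d$ be before these means determine a small weakly valid set, and (ii) which statistic achieves the least $d$? Suppose that an oracle needs $k$ labels and we may use $m$. The answer is governed by
$$\Psi:=\sqrt{\frac{k}{1+\kappa}}\,\log\Big(\kappa+\frac1\kappa\Big),\qquad \kappa:=\frac{m^2}{K}. \tag{2}$$
Up to factors polynomial in $K$, the least dimension is $e^{\Theta(\Psi)}$, which gives three regimes.

| Size of the confidence set | Necessary and sufficient dimension |
|---|---|
| $m\le K^{0.49}$ | $K^{\Theta(\sqrt k)}$ |
| $m\asymp\sqrt K$ | $2^{\Theta(\sqrt k)}$ |
| $m=\sqrt{kK}/r$, with $1\le r\le\sqrt k/2$ | $(k/r^2)^{\Theta(r)}$ |

Section 2 addresses question (i) with a lower bound that holds for every statistic. Section 3 addresses question (ii), and also shows that refitting the model once can reduce its dimension exponentially.

### 1.1 Related Work

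The closest work that we know is that of Balkanski, Rubinstein and Singer [2], who maximize a coverage function over sets of size $k$, given its values on polynomially many sampled sets. They rule out a ratio of $K^{-1/5+\epsilon}$, and achieve $\widetilde\Omega(K^{-1/4})$ by combining random sets with marginal contributions. Downie, Gharesifard and Smith [7] study submodular maximization from values on small sets. A coverage value is the mean of one particular statistic, $1\{W\cap C\ne\emptyset\}$. Our lower bound allows arbitrary statistics, superpolynomially many of them, and outputs far larger than $k$. Its first step adapts a device from [2], which hides an additive function behind mixtures of product laws.

The scale $\sqrt k$ comes from Linial and Nisan [14], who show with Chebyshev polynomials that intersections of order about $\sqrt k$ are necessary and sufficient to approximate a union of $k$ events. Their result already implies that $K^{O(\sqrt k)}$ statistics suffice. Razborov [17] and Sherstov [19] turn degree bounds of this kind into bounds on the approximate rank of the disjointness matrix, and our passage from marginals to arbitrary statistics is in their spirit. Those bounds concern *evaluating* the coverage of every set. They do not preclude *finding* one good set that may be polynomially larger than the optimum.

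Ramaswamy and Agarwal [16] study the dimension of convex surrogates that recover an exactly optimal decision. Dagan and Feldman [6] prove exponential lower bounds on nonadaptive statistical queries [12] for large-margin classification. Coverage functions do have polynomial-size nonlinear summaries, whose optimal size Chierichetti et al. [5] determine. The obstacle here is therefore specific to fitting means.

**Notation.** The label space is $[K]=\{1,\dots,K\}$, with $K\ge2$. A *law* $P$ is a distribution on nonempty subsets of $[K]$, and $P\phi=\mathbb E_P[\phi(W)]$. We write
$$f_P(C)=P(W\cap C\ne\emptyset),\qquad F_P(k)=\max_{|S|\le k}f_P(S).$$
The law of $W$ given $X=x$ is $P_x$. The point mass at $w$ is $\delta_w$, its indicator vector is $\mathbf 1_w$, and $\mathrm{Ch}_\ell$ is the Chebyshev polynomial with $\mathrm{Ch}_\ell(\cos\vartheta)=\cos\ell\vartheta$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $\Theta$ depend only on the level $\alpha$ or the slack $\epsilon$.

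## 2 Confidence sets from fitted means

To separate the choice of model from the problem of estimating it, we let the procedure know the means exactly.

### 2.1 The dimension of a weak supervision model

**Definition 1.** A *mean-based method* of dimension $d$ and size $m$ consists of a statistic $T:2^{[K]}\to\mathbb R^d$ and a decoder $C(\mu,U)\subset[K]$. Here $U$ is independent randomness, and $\mathbb E_U|C(\mu,U)|\le m$ for all $\mu\in\mathbb R^d$. On a law $P$, the method returns $C(PT,U)$.

This is the population version of least-squares regression on any features of $W$. It also includes pointwise maximum likelihood in any exponential family, because the expected log-likelihood depends on $P$, up to a constant, only through the mean of the sufficient statistic. Running the greedy algorithm of [4] on the fitted law is one possible decoder.

**Definition 2.** Fix $\alpha\in(0,1)$. Let $d^\star(K,k,m)$ be the least dimension $d\ge1$ of a mean-based method of size $m$ such that
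$$\mathbb E_U f_P(C(PT,U))\ge1-\alpha\quad\text{whenever}\quad F_P(k)\ge1-\alpha/2 .$$

**Theorem 1.** *For all positive integers with $24k/\alpha\le m\le K$,*
$$\log\big(K\,d^\star(K,k,m)\big)\asymp\log K+\Psi .$$

The theorem combines Theorems 2 and 3 below, and we complete its proof in Section 3.2.

### 2.2 The limits of every fixed statistic

Below the critical dimension, the fitted means can be the same for all instances, even though each instance has its own small confidence set. We prove the following theorem in Appendix A.

**Theorem 2.** *For each $\epsilon\in(0,1)$ there is $c>0$ with the following property. Suppose that $k\le m$, that $1+\kappa\le ck$, and that $1\le d\le ce^{c\Psi}$. Then for every $T:2^{[K]}\to\mathbb R^d$ there is a distribution of $(X,W)$ such that*

1. *$\mathbb E[T(W)\mid X=x]$ does not depend on $x$;*
2. *$F_{P_x}(k)\ge1-\epsilon$ for every $x$;*
3. *$\mathbb P(W\cap C\ne\emptyset)\le\epsilon\,(1+|C|/m)$ for every fixed $C\subset[K]$.*

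Calibration still delivers validity on this distribution, but only by returning large sets.

**Corollary 1.** *In Theorem 2, take $\epsilon\le(1-\alpha)/3$. Suppose that $\widehat C_n$ is built from an independent sample, depends on the test instance $x$ only through $\mathbb E[T(W)\mid X=x]$, and satisfies (1). Then $\mathbb E|\widehat C_n(X_{n+1})|\ge2m$ for every $n$.*

*Proof.* By part 1, the set $\widehat C_n(X_{n+1})$ is independent of $W_{n+1}$. Part 3 then gives $1-\alpha\le\epsilon(1+\mathbb E|\widehat C_n(X_{n+1})|/m)$. ∎

For example, there is a constant $k$ for which the following holds for all large $K$. Every statistic of dimension $K^2$, including that of the Ising model, has a distribution on which $k$ labels per instance give 99% weak coverage, while calibrated 90% sets contain at least $K^{0.49}$ labels on average.

**An aside: random features.** The distribution in Theorem 2 depends on $T$, so one might hope to escape it by drawing $T$ at random. Such sketches are powerful when the means are exact, since they can yield approximate samples from $P$ [11]. An error of $1/d$ in the means removes this advantage.

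**Proposition 1.** *Assume the conditions of Theorem 2. Let $T$ be a random statistic with values in $[-1,1]^d$, where each realization has its own decoder of size $m$. There is a fixed law $P$ with $F_P(k)\ge1-\epsilon$, and for each realization an input $\widehat\mu$ with $\|\widehat\mu-PT\|_\infty\le1/d$, such that $\mathbb E f_P(C(\widehat\mu,U))\le\epsilon$.*

See Appendix A.3 for a proof.

## 3 Constructing models of optimal dimension

Our method treats large and small weak sets separately. Random labels hit the large ones. For the small ones we run a greedy algorithm in which a polynomial replaces the indicator that $W$ is still uncovered. As in the local search of Filmus and Ward [9], the objective then rewards covering a set more than once.

Fix $\epsilon\in(0,1)$ and $12k/\epsilon\le m\le K$, and set
$$m_0=\Big\lfloor \frac m2\Big\rfloor,\quad s=\Big\lceil\frac K{m_0}\log\frac4\epsilon\Big\rceil,\quad \bar s=\min\{s,m_0\},\quad \ell=\Bigg\lceil\sqrt{\frac{8k\bar s}{\epsilon m_0}}\Bigg\rceil,\quad \xi=\frac{\epsilon}{16k}.$$

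### 3.1 A polynomial substitute for the coverage gain

Define the polynomials
$$H(z)=\frac{1-\mathrm{Ch}_\ell(1-2z)}{2\ell^2z},\qquad q(h)=H(h/\bar s)^2 .$$
Since $H(\sin^2\vartheta)=\sin^2(\ell\vartheta)/(\ell\sin\vartheta)^2$, we have $H(0)=1$ and $0\le H(z)\le\min\{1,1/(\ell^2z)\}$ on $(0,1]$. Comparing a sum with an integral gives
$$\sum_{h=0}^{\bar s}q(h)\le1+\frac{2\bar s}{\ell^2}\le1+\frac{\epsilon m_0}{4k}\le\frac{\epsilon m_0}{2k}, \tag{3}$$
where the last step uses $m_0\ge m/3\ge4k/\epsilon$. We measure the gain from adding $y$ to $C$ by
$$G_P(y\mid C)=\mathbb E_P\big[1\{y\in W,\ |W|\le s\}\;q(|W\cap C|)\big].$$

The next lemma recovers all of these gains from one statistic. It uses the standard passage from a factorization to a low-rank approximation [13].

**Lemma 1.** *There are a statistic $T:2^{[K]}\to[-1,1]^d$ with $\log d\lesssim\log K+\Psi$, and functions $\widehat G(y\mid C)$ of a vector $\widehat\mu\in\mathbb R^d$, with the following property. For every law $P$ with $\|\widehat\mu-PT\|_\infty\le1/d$,*
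$$|\widehat G(y\mid C)-G_P(y\mid C)|\le2\xi\qquad\text{for all }y\text{ and all }|C|\le m_0 .$$

*Proof.* Write $H(z)^2=\sum_ja_jz^j$, and let $\tau=\sqrt{sm_0}/\bar s\ge1$. The polynomial $\mathrm{Ch}_\ell(1+2z)$ has negative roots and equals one at zero, so its coefficients are nonnegative. The same is then true of $H(-z)$, and hence
$$\sum_j|a_j|\tau^j=H(-\tau)^2\le \mathrm{Ch}_\ell(1+2\tau)^2\le(6\tau)^{2\ell}=:\Gamma .$$
For $|w|\le s$ and $|C|\le m_0$, define
$$u_w=\bigoplus_j\sqrt{|a_j|\tau^j}\Big(\frac{\mathbf 1_w}{\sqrt s}\Big)^{\otimes j},\qquad v_C=\bigoplus_j\operatorname{sign}(a_j)\sqrt{|a_j|\tau^j}\Big(\frac{\mathbf 1_C}{\sqrt{m_0}}\Big)^{\otimes j}.$$
These vectors have squared norm at most $\Gamma$, and $\langle u_w,v_C\rangle=q(|w\cap C|)$.

The Johnson–Lindenstrauss lemma [10] states that for any $J\ge2$ vectors in the unit ball and $\zeta\in(0,1)$, some linear map into dimension $O(\zeta^{-2}\log J)$ changes every inner product and squared norm by at most $\zeta$. We apply it to our at most $2^{K+1}$ vectors, rescaled, with $\zeta=\xi/\Gamma$. This gives a map $\Pi$ into dimension $D=\lceil c_0K\Gamma^2/\xi^2\rceil$, for a universal constant $c_0\ge4$. It changes the original inner products by at most $\xi$, and all images have squared norm at most $2\Gamma$.

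Let $d=KD$, let $T$ consist of the $K$ blocks $T_y$ below, and define $\widehat G$ from the corresponding blocks of $\widehat\mu$:
$$T_y(w)=1\{y\in w,\ |w|\le s\}\,\frac{\Pi u_w}{\sqrt{2\Gamma}},\qquad \widehat G(y\mid C)=\sqrt{2\Gamma}\,\langle\widehat\mu_y,\Pi v_C\rangle .$$
The projection contributes an error of at most $\xi$. The error in $\widehat\mu$ contributes at most $2\Gamma\sqrt D/d\le\xi$.

Finally, $s/m_0\asymp1/\kappa$. Thus $\tau^2=\max\{s/m_0,m_0/s\}\lesssim\kappa+1/\kappa\le2K$ and $\ell\lesssim1+\sqrt{k/(1+\kappa)}$. It follows that $\log d\lesssim\log K+\ell\log(6\tau)\lesssim\log K+\Psi$. ∎

### 3.2 A greedy algorithm and its coverage

> **Algorithm 1: Greedy decoding of fitted means**
>
> **Input:** an estimate $\widehat\mu$ of $\mathbb E[T(W)\mid X=x]$, with $T$ as in Lemma 1.
>
> Set $C_0=\emptyset$. For $j=1,\dots,m_0$, choose $y_j\in\arg\max_{y\notin C_{j-1}}\widehat G(y\mid C_{j-1})$ and set $C_j=C_{j-1}\cup\{y_j\}$.
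>
> **Return:** $C_{m_0}$ together with $m_0$ independent uniform labels.

**Theorem 3.** *Algorithm 1 returns a set $C$ of at most $m$ labels. For every law $P$ with $\|\widehat\mu-PT\|_\infty\le1/d$, it satisfies $\mathbb Ef_P(C)\ge F_P(k)-\epsilon$.*

*Proof.* Let $S$ attain $F_P(k)$, and put $f^-(A)=P(W\cap A\ne\emptyset,\ |W|\le s)$. Because $q\ge0$ and $q(0)=1$, the gain $G_P(y\mid A)$ is at least $f^-(A\cup\{y\})-f^-(A)$. For each $j$, Lemma 1 therefore gives
$$f^-(S)-f^-(C_{m_0})\le\sum_{y\in S\setminus C_{j-1}}G_P(y\mid C_{j-1})\le k\,G_P(y_j\mid C_{j-1})+4k\xi .$$
A weak set collects $q(0),q(1),\dots$ on the successive occasions when it is hit. By (3),
$$\sum_{j=1}^{m_0}G_P(y_j\mid C_{j-1})=\mathbb E_P\Big[1\{|W|\le s\}\sum_{0\le h<|W\cap C_{m_0}|}q(h)\Big]\le\frac{\epsilon m_0}{2k}.$$
Averaging the first display over $j$ yields $f^-(S)-f^-(C_{m_0})\le3\epsilon/4$. The uniform labels miss any set of size greater than $s$ with probability at most $e^{-sm_0/K}\le\epsilon/4$. Adding the two losses proves the claim. ∎

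To calibrate, score each label by its first position in the output list, and give unlisted labels the score $+\infty$. Use fresh randomness for each example. Algorithm 1 of [4] then guarantees (1), however poor the fit. Suppose in addition that the means are accurate to $1/d$, that $\mathbb E F_{P_X}(k)\ge1-\alpha+2\epsilon$, and that $n\ge2/\epsilon$. Each calibration score is then at most $m$ with probability at least $1-\alpha+\epsilon$. By Hoeffding's inequality, the calibrated sets have size at most $m$ with probability at least $1-e^{-n\epsilon^2/2}$.

*Proof of Theorem 1.* Lemma 1 and Theorem 3, with $\epsilon=\alpha/2$, give the upper bound. For the lower bound, take $c$ from Theorem 2 with $\epsilon=\min\{\alpha/2,(1-\alpha)/3\}$. If $1+\kappa>ck$, then $\Psi\le c^{-1/2}\log(2K)$ and there is nothing to prove. Otherwise, any method of size $m$ and dimension at most $ce^{c\Psi}$ has average coverage at most $2\epsilon<1-\alpha$ over the laws $P_x$ of Theorem 2. Hence $d^\star>ce^{c\Psi}$. ∎

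### 3.3 Refitting the model

The statistic in Definition 1 is chosen before anything about $P$ is known. We now allow $t$ rounds, in which each statistic may depend on the earlier means. With covariates, the regression target for example $i$ may then depend on the earlier fits at $X_i$. A filtering argument, similar to that of Balkanski and Singer [3], shows how much this changes.

**Proposition 2.** *Let $k\le K$ and $\epsilon\in(0,1)$. From $t\ge1$ rounds of at most $K$ exact means each, one can construct a set $C$ with $|C|\lesssim t\,k(K/k)^{1/(t+1)}$ and $\mathbb Ef_P(C)\ge F_P(k)-2\epsilon$.*

*Proof.* Put $b=(k/\epsilon)(K/k)^{1/(t+1)}$ and $D_0=[K]$. In round $j$, let $E_j$ be the event that $|W\cap D_i|\le|D_i|/b$ for all $i<j$, and set
$$D_j=\{y\in D_{j-1}:P(y\in W,\,E_j)\ge\epsilon/k\}.$$
Summing over $y$ gives $|D_j|\epsilon/k\le|D_{j-1}|/b$, so that $|D_t|\le k(K/k)^{1/(t+1)}$. Return $D_t$ together with $\lceil b\log(1/\epsilon)\rceil$ uniform draws from each nonempty set among $D_0,\dots,D_{t-1}$.

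Outside $E_t$, the draws miss $W$ with probability at most $\epsilon$. Every $y\notin D_t$ satisfies $P(y\in W,\,E_t)<\epsilon/k$. On $E_t$, the discarded members of an optimal set therefore account for probability at most $\epsilon$. ∎

For $t=1$, the rule is to zero out the large weak sets before fitting per-label regressions, and then to add random labels. It reaches size $O(\sqrt{kK})$ with $K$ outputs. For $t=2$ and $k\asymp K^{1/4}$, it reaches size $O(\sqrt K)$ with $2K$ outputs. By Theorem 1, a single fit needs $\exp(\Theta(K^{1/8}))$ outputs to do the same.

## 4 Discussion

With strong labels, $K$ conditional means suffice to find the smallest confidence sets. With weak labels, no polynomial number of fixed means comes close in general. Structural assumptions, such as the label independence and tree structure of [4], thus also serve to keep the model small. Without them, Proposition 2 suggests alternating between fitting and selecting labels.

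Our results are worst-case, and they count model outputs rather than samples or running time. The hard laws necessarily have large weak sets: if $|W|\le s$ always, then the at most $ks/\epsilon$ labels with $P(y\in W)\ge\epsilon/k$ already have coverage at least $F_P(k)-\epsilon$. We do not determine the constants in Theorem 1, its dependence on a vanishing slack, or whether Proposition 2 is optimal for $t\ge2$.

## Appendix A. Proofs of the lower bounds

We first hide one group of $k$ elements from all marginals of order at most $r$. We then embed the construction among random labels, so that any fixed statistic is almost insensitive to the higher orders. Finally, we perturb the laws so that their means agree exactly.

### A.1 Hiding a group from low-order marginals

Partition $V=[Lk]$ into groups $B_1,\dots,B_L$ of size $k$. For a signed measure $\Delta$ on subsets of $V$, write $\widehat\Delta(A)=\sum_{a\supset A}\Delta(a)$.

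**Lemma 2.** *For every $r\ge1$ there are nonnegative measures $\nu_0,\dots,\nu_L$ on $2^V$, with a common total mass of at most $4r^2$, such that for each $g\in[L]$ the signed measure*
$$\Delta_g:=\nu_g-\nu_0+\sum_{i\in B_g}(\delta_{\{i\}}-\delta_\emptyset)$$
*satisfies $\widehat\Delta_g(A)=0$ for $|A|\le r$ and $|\widehat\Delta_g(A)|\le2r^2$ for all $A$.*

*Proof.* Let $p_j=\sin^2(j\pi/(2r))$ for $0\le j\le r$. Let $b_j$ be the derivative at zero of the $j$th Lagrange basis polynomial for these nodes, so that $\sum_jb_jR(p_j)=R'(0)$ whenever $\deg R\le r$. Explicitly,
$$b_0=-\sum_{i\ge1}\frac1{p_i},\qquad b_j=\frac1{p_j}\prod_{i\ge1,\ i\ne j}\frac{p_i}{p_i-p_j}\quad(j\ge1),$$
so $b_j$ has sign $(-1)^{j-1}$. The polynomial $R(p)=\mathrm{Ch}_r(1-2p)$ has $R(p_j)=(-1)^j$ and $R'(0)=-2r^2$. Applying the identity to it and to the monomials gives
$$\sum_{j=1}^r|b_j|\le2r^2,\qquad\sum_{j=1}^rb_jp_j^{\,i}=1\{i=1\}\quad(1\le i\le r). \tag{4}$$

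Under the distribution $Q_j$, each group is independently *active* with probability $1/2$, and each element of an active group is included independently with probability $p_j$. Let $Q_{j,g}$ be the same, except that $B_g$ is forced to be active if $b_j<0$ and inactive if $b_j>0$. Define
$$\nu_0=2\sum_{j=1}^r|b_j|Q_j,\qquad\nu_g=2\sum_{j=1}^r|b_j|Q_{j,g}.$$
If $A\cap B_g=\emptyset$, then $\widehat\Delta_g(A)=0$. Otherwise, let $u$ be the number of groups that $A$ meets. The probability of containing $A$ is $2^{-u}p_j^{|A|}$ under $Q_j$, and $2^{1-u}p_j^{|A|}1\{b_j<0\}$ under $Q_{j,g}$. Therefore
$$\widehat\Delta_g(A)=1\{|A|=1\}-2^{1-u}\sum_{j=1}^rb_jp_j^{|A|}.$$
Since $|A|=1$ forces $u=1$, both claims follow from (4). ∎

### A.2 Hiding a group from an arbitrary statistic

**Lemma 3.** *Let $\gamma\in(0,1)$, $k\le m$ and $1+\kappa\le\gamma^3k/32$. There are an integer $L$, a random index $\sigma$ taking finitely many values, and laws $P_{\sigma,0},\dots,P_{\sigma,L}$ with the following properties.*

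*(a) For all $\sigma$ and $g\in[L]$, we have $F_{P_{\sigma,g}}(k)\ge1/(1+\gamma)$.*

*(b) For all $\sigma$ and $C\subset[K]$, we have $\frac1L\sum_{g=1}^Lf_{P_{\sigma,g}}(C)\le2\gamma+3\gamma|C|/m$.*

*(c) For all $g\in[L]$ and $\phi:2^{[K]}\to[-1,1]$,*
$$\mathbb E_\sigma\big[(P_{\sigma,g}\phi-P_{\sigma,0}\phi)^2\big]\le e^{-c_1\Psi},$$
*where $c_1>0$ depends only on $\gamma$.*

*Proof.* **Parameters.** Set
$$L=\Big\lceil\frac m{\gamma k}\Big\rceil,\quad v=Lk,\quad\rho=\min\Big\{1,\frac{\gamma^2}{8\kappa}\Big\},\quad N=\Big\lfloor\frac{\gamma K}{\rho m}\Big\rfloor,\quad r=\Big\lfloor\frac{\sqrt{\gamma\rho k}}2\Big\rfloor .$$
Since $\rho\ge\gamma^2/(8(1+\kappa))$, the hypothesis gives $r\ge1$. It also gives $m^2/K\le\gamma^3m/32$, that is, $m\le\gamma^3K/32$. The definition of $\rho$ gives $\gamma K/(\rho m)\ge8m/\gamma$. Consequently,
$$\frac m\gamma\le v\le\frac{2m}\gamma\le\gamma K,\qquad N\ge4v,\qquad\frac{1+\rho N}K\le\frac{2\gamma}m,\qquad4r^2\le\gamma\rho k. \tag{5}$$

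Put $\theta=\rho v/N$. From $N\ge4v$ we get $\theta\le\rho/4\le\min\{1/4,1/\kappa\}$. From $N\ge\gamma K/(2\rho m)$ we get $\theta\le4\kappa/\gamma^2$. Hence
$$\theta\le\min\Big\{\frac14,\ \frac{8\gamma^{-2}}{\kappa+1/\kappa}\Big\},\qquad r+1\ge\sqrt{\frac{\gamma^3k}{32(1+\kappa)}},$$
and so $\theta^{r+1}\le e^{-c_1\Psi}$ for some $c_1=c_1(\gamma)>0$.

**Construction.** Draw $\sigma=(\sigma_1,\dots,\sigma_v)$ with independent uniform entries in $[K]$. Let $Z_0,\dots,Z_N$ be further independent uniform labels, and let $\omega$ contain each $i\in[N]$ independently with probability $\rho$. For $a\subset V=[v]$, let $R_a$ be the law, given $\sigma$, of
$$\{Z_0\}\cup\{\sigma_i:i\in\omega\cap a\}\cup\{Z_i:i\in\omega\setminus a\}.$$
Let $R_i^+$ be the law of this set when $a=\{i\}$ and we condition on $i\in\omega$. Let $R^+$ be its law when $a=\emptyset$ and we condition on $i\in\omega$; this does not depend on $i$. The two sets coincide when $i\notin\omega$, so
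$$R_{\{i\}}-R_\emptyset=\rho\,(R_i^+-R^+). \tag{6}$$

With the measures of Lemma 2, define
$$P_{\sigma,g}=\frac1M\Big(\rho\sum_{i\in B_g}R_i^++\sum_a\nu_g(a)R_a\Big),\qquad P_{\sigma,0}=\frac1M\Big(\rho kR^++\sum_a\nu_0(a)R_a\Big).$$
The normalizing constant $M$ is the same for all these laws, and $\rho k\le M\le(1+\gamma)\rho k$ by (5).

The number of repetitions $v-|\sigma(V)|$ has mean at most $v^2/(2K)\le\gamma v/2$. It is therefore at most $\gamma v$ with probability at least $1/2$. The random index in the lemma is $\sigma$ conditioned on this event.

**Parts (a) and (b).** Under $R_i^+$ the weak set contains $\sigma_i$. Thus $\sigma(B_g)$ has coverage at least $\rho k/M$ under $P_{\sigma,g}$, which proves (a).

For (b), a union bound gives $f_{R_i^+}(C)\le1\{\sigma_i\in C\}+(1+\rho N)|C|/K$. The part of $P_{\sigma,g}$ that comes from $\nu_g$ has mass at most $\gamma$. At most $|C|+\gamma v$ indices $i$ have $\sigma_i\in C$. Averaging over $g$ and using (5),
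$$\frac1L\sum_{g=1}^Lf_{P_{\sigma,g}}(C)\le\gamma+\frac{|C|+\gamma v}v+\frac{2\gamma|C|}m\le2\gamma+\frac{3\gamma|C|}m .$$

**Part (c).** We first work with the unconditioned $\sigma$. We use the Hoeffding decomposition [8] of a function $\psi$ of independent uniform labels $z_1,\dots,z_N$. It writes $\psi=\sum_{A\subset[N]}\psi_A$, where the components are orthogonal and linear in $\psi$, the component $\psi_A$ depends only on the coordinates in $A$, and
$$\mathbb E[\psi\mid(z_i)_{i\in a}]=\sum_{A\subset a}\psi_A .$$
In particular, $\psi_A=0$ if $A$ contains a coordinate on which $\psi$ does not depend.

Let $\psi^{\omega,Z_0}(z)=\phi(\{Z_0\}\cup\{z_i:i\in\omega\})$, and let $\psi$ be its average over $\omega$ and $Z_0$. The component $\psi_A^{\omega,Z_0}$ vanishes unless $A\subset\omega$, an event of probability $\rho^{|A|}$. By the Cauchy–Schwarz inequality,
$$\|\psi_A\|_2^2\le\rho^{|A|}\,\mathbb E_{\omega,Z_0}\|\psi_A^{\omega,Z_0}\|_2^2 .$$
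As $|\phi|\le1$, summing gives $\sum_{|A|=j}\|\psi_A\|_2^2\le\rho^j$. The function $\psi$ is symmetric, so all $\binom Nj$ terms of this sum are equal. Restricting to subsets of $V$, we obtain
$$\sum_{A\subset V,\ |A|=j}\|\psi_A\|_2^2\le\frac{\binom vj}{\binom Nj}\rho^j\le\theta^j. \tag{7}$$

By construction, $R_a\phi=\sum_{A\subset a}\psi_A(\sigma)$. Together with (6), this gives
$$M\,(P_{\sigma,g}\phi-P_{\sigma,0}\phi)=\sum_{a\subset V}\Delta_g(a)\,R_a\phi=\sum_{A\subset V}\widehat\Delta_g(A)\,\psi_A(\sigma).$$
Orthogonality, Lemma 2, the bound (7) and $M\ge4r^2$ now yield
$$\mathbb E_\sigma\big[(P_{\sigma,g}\phi-P_{\sigma,0}\phi)^2\big]\le\frac{4r^4}{M^2}\sum_{j>r}\theta^j\le\frac{\theta^{r+1}}3 .$$
Conditioning $\sigma$ on an event of probability at least $1/2$ at most doubles this bound, which proves (c). ∎

### A.3 Proofs of Theorem 2 and Proposition 1

Take $\gamma=\epsilon/6$ and $c=\min\{c_1/3,\gamma^3/32\}$. Lemma 3 then applies, and the assumption $d\le ce^{c\Psi}$ gives
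$$(d+1)^3e^{-c_1\Psi}\le8c^3\le\gamma^2/2. \tag{8}$$

*Proof of Theorem 2.* We use a barycentric spanner [1]. The vectors $(1,T(w))$, for nonempty $w\subset[K]$, span a space of dimension $d'\le d+1$. Among these vectors choose a basis, indexed by $w_1,\dots,w_{d'}$, whose determinant in that space has the largest absolute value. By Cramer's rule,
$$(1,T(w))=\sum_{i=1}^{d'}\phi_i(w)\,(1,T(w_i))\qquad\text{with }|\phi_i(w)|\le1 .$$
Put $e_{g,i}=P_{\sigma,g}\phi_i-P_{\sigma,0}\phi_i$. Taking expectations in the last display gives
$$\sum_ie_{g,i}=0,\qquad\sum_ie_{g,i}\,T(w_i)=P_{\sigma,g}T-P_{\sigma,0}T. \tag{9}$$

Call $g\in[L]$ *good* if $|e_{g,i}|\le\gamma/d'$ for all $i$. By Lemma 3(c), Markov's inequality and (8), each $g$ fails to be good with probability at most $d'^3e^{-c_1\Psi}/\gamma^2\le1/2$. We may therefore fix a value of $\sigma$ for which at least half of the groups are good.

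Let $X$ be uniform on the good groups. Given $X=g$, draw $W$ from
$$P_g=\frac1{1+\gamma}\Big(P_{\sigma,g}+\sum_{i=1}^{d'}\Big(\frac\gamma{d'}-e_{g,i}\Big)\delta_{w_i}\Big).$$
The added weights are nonnegative, and they sum to $\gamma$ by (9), so $P_g$ is a law. Again by (9),
$$(1+\gamma)\,P_gT=P_{\sigma,0}T+\frac\gamma{d'}\sum_iT(w_i),$$
which does not depend on $g$. This proves part 1. Lemma 3(a) gives $F_{P_g}(k)\ge(1+\gamma)^{-2}\ge1-\epsilon$, which is part 2.

For part 3, note that $f_{P_g}\le f_{P_{\sigma,g}}+\gamma$. Restricting the average in Lemma 3(b) to the good groups at most doubles it. Hence
$$\mathbb P(W\cap C\ne\emptyset)\le5\gamma+\frac{6\gamma|C|}m\le\epsilon\Big(1+\frac{|C|}m\Big).\qquad∎$$

*Proof of Proposition 1.* Draw $\sigma$ and a uniform $g\in[L]$, independently of each other and of $T$, and let $P=P_{\sigma,g}$. Supply the input $\widehat\mu=P_{\sigma,0}T$ if it lies within $1/d$ of $PT$ in every coordinate, and supply $PT$ otherwise. By Lemma 3(c) and (8), the second case has probability at most $d^3e^{-c_1\Psi}\le\gamma$.

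The set $C(P_{\sigma,0}T,U)$ does not depend on $g$, so its expected coverage is at most $5\gamma$ by Lemma 3(b). The overall expected coverage is therefore at most $6\gamma=\epsilon$, and some fixed pair $(\sigma,g)$ satisfies the same bound. ∎
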